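\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}

\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cN{\mathcal N}
\def\cT{\mathcal T}
\def\cY{\mathcal Y}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Nearly Tight Lower Bound for Pure Dynamic Programming Approximation Schemes for Constrained MDPs under Disjoint Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to approximate the best deterministic policy of a fixed-horizon constrained Markov decision process (C-MDP) is to fill a table indexed by discretized utility. Under disjoint transitions, where the MDP graph is an And-Or tree with $n$ nodes, the entries are obtained from the probability-weighted costs by additions and minima alone. We ask how small such a \emph{pure} dynamic program can be if it respects the budget exactly and loses at most an $\epsilon$ fraction of the utility. For small $\epsilon$ and $n$ at least polylogarithmic in $1/\epsilon$, the worst-case number of operations is $\min\{n^2/\epsilon,\ n/\epsilon^{3/2}\}$ up to polylogarithmic factors. The lower bound concerns pure dynamic programs only, but it needs no complexity assumption. It allows any discretization, any order of evaluation, and randomization, and it holds with at most two actions per state and two successors per action. The matching upper bound gives a fully polynomial time approximation scheme whose operation count depends only on $n$ and $\epsilon$.
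\end{abstract}

\section{Introduction}
A \emph{constrained Markov decision process} (C-MDP) \cite{altman} asks for a policy of maximum expected utility whose expected cost stays within a budget. In the \emph{chance-constrained} version (CC-MDP), the budget limits the probability of failure. Optimal deterministic policies are NP-Hard to compute \cite{feinberg,kjw}, so one looks for a \emph{fully polynomial time approximation scheme} (FPTAS).

Khonji \cite{khonji} gave such schemes under \emph{disjoint transitions}, where the MDP graph is an And-Or tree. For each state and each discretized utility, they store the least cost of attaining that utility. With horizon $h$ and at most $\gamma$ successors per action, the first scheme enumerates all allocations of utility to the successors. It takes $O(n(h^2\log h/\epsilon)^{\gamma+1})$ operations on a tree with $n$ nodes. The second replaces the enumeration by a knapsack table. McMahan \cite{mcmahan24} used rounded value demands to obtain an FPTAS for history-dependent deterministic policies in general C-MDPs, with running time cubic in $1/\epsilon$, and later treated several constraints with a small violation \cite{mcmahan25}. On a tree, the schemes of \cite{khonji,mcmahan24} are \emph{pure dynamic programs}: the utilities and the target determine the recursion, and the costs are only added and minimized. It is natural to ask how much a better discretization, or a better order of evaluation, could save.

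Results on knapsack do not settle this. That special case has an FPTAS running in $\tilde O(n+\epsilon^{-2})$ time \cite{clmz}, which uses comparisons between items to steer the computation. The matching lower bound \cite{cmww,kps} rested on the $(\min,+)$-convolution hypothesis, which Alman and Vassilevska Williams have refuted \cite{avw}. Policies in an And-Or tree can also be viewed as paths in a series-parallel graph, where rounding methods for restricted shortest paths lead to bounds of the form $n^2/\epsilon$ \cite{esz}.

Unconditional lower bounds for pure dynamic programs go back to Jerrum and Snir \cite{js}. The closest earlier work that we know is by Jukna \cite{jukna}, who bounds exact and approximate knapsack programs that are \emph{incremental}, meaning that they add one item at a time. Our programs may also add two previously computed entries, and the upper bound below uses this freedom. Jukna and Seiwert \cite{jsei} study circuits that approximate the quantity being minimized. Here that quantity is the cost, which must be respected exactly, and the approximation is in the utility target.

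In this work, we show that the best pure scheme under disjoint transitions has worst-case size
\[
\tilde\Theta\big(\min\{n^2/\epsilon,\ n/\epsilon^{3/2}\}\big)
\]
for small $\epsilon$ and $n\ge\lceil\log_2(1/\epsilon)\rceil^6$, where the tilde hides powers of $\log(n/\epsilon)$. The main contribution is the lower bound (Theorem~\ref{thm:lower}). It already holds for $\gamma=2$, the simplest branching case in \cite{khonji}. With unrestricted branching, the exponent of $1/\epsilon$ is at least $3/2-O(1/h)$ at a fixed horizon $h$. Theorem~\ref{thm:upper} gives the upper bound. For comparison, $O(n/\epsilon)$ operations solve the problem \emph{exactly} if the probability-weighted utilities are integers and the target is at most $1/\epsilon$. The accumulation of rounding errors therefore costs a polynomial factor that no pure scheme can avoid.

\section{Problem Definition}
\subsection{C-MDP and CC-MDP.}
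An instance has an initial state $s_0$, a horizon $h$, transition probabilities $T(s,a,s')$ and utilities $U(s,a)\ge0$. We maximize the expected total utility over deterministic policies. In a C-MDP there are costs $C(s,a)\ge0$, and the expected total cost must be at most $P$. In a CC-MDP, state $s$ causes a failure with probability $r(s)$, and the probability of any failure must be at most $\Delta$. We write $\OPT$ for the optimal utility and $U_{\max}$ for the largest $U(s,a)$.

\subsection{Assumptions.}
Throughout, \emph{disjoint transition} means that the MDP graph is an And-Or tree. The children of a state are its available actions, the children of an action are its possible successors, and no node has two parents. The tree has $n$ nodes in total, and its leaves are the states at time $h$.

Identify a policy $\pi$ with the set of action nodes that it uses with positive probability. Let $p(s)$ be the product of the transition probabilities on the path to $s$. For an action node $e=(s,a)$, put
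\[
u_e:=p(s)U(s,a),\qquad x_e:=p(s)C(s,a).
\]
The utility and cost of $\pi$ are then $u(\pi)=\sum_{e\in\pi}u_e$ and $x(\pi)=\sum_{e\in\pi}x_e$.

For a CC-MDP, let $\bar p(s)$ be $p(s)$ times the product of $1-r(\cdot)$ over the states strictly above $s$. Put $x_e:=\sum_{s'}\bar p(s')r(s')$, where $s'$ ranges over the children of $e$. The failure probability is $r(s_0)+x(\pi)$, so we obtain the same problem with $P=\Delta-r(s_0)$.

\subsection{Benchmark.}
For an attainable utility target $V>0$, let
\[
c_V(x):=\min\{x(\pi)\mid u(\pi)\ge V\}.
\]
A \emph{$(\min,+)$ circuit} has the variables $x_e$ and non-negative constants as input gates. Every other gate takes the minimum or the sum of two earlier gates. Its size is its number of gates.

\begin{definition}[Pure Scheme]\label{def:pure}
A pure $(V,\epsilon)$-scheme is a $(\min,+)$ circuit whose output $F$ satisfies
\begin{equation}\label{eq:pure}
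c_{(1-\epsilon)V}(x)\le F(x)\le c_V(x)\qquad\text{for all }x\ge0.
\end{equation}
A randomized pure scheme is a distribution over circuits such that the left inequality always holds and, for each $x$, the right one holds with probability at least $1/2$. Its size is the largest size of these circuits.
\end{definition}

The circuit may depend arbitrarily on the tree, the transition probabilities, the utilities, $V$ and $\epsilon$. It need not follow the shape of the tree, and the time needed to design it is not counted.

The tree recursions of \cite{khonji} fit this definition. Multiply the table row of state $s$ by $p(s)$; for a CC-MDP, subtract $r(s)$ and multiply by $\bar p(s)$. Each update becomes a minimum of sums. For a target $V\ge U_{\max}$, which is the normalization used there, the root entry at the first grid value that is at least $(1-\epsilon)V$ plays the role of $F$. Our hard instances satisfy $V\ge U_{\max}$.

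\section{Algorithm}
The algorithm combines known techniques. Small parts of the tree are handled by rounding \cite{ik} and by passing one table through the part, as in Johnson and Niemi \cite{jn}. The resulting tables are merged in a balanced order, as in Chan's knapsack schemes \cite{chan}. The order comes from formula balancing \cite{brent,mr}.

For families of sets, let $\cF\oplus\cG:=\cF\cup\cG$ and $\cF\otimes\cG:=\{S\cup S'\mid S\in\cF,\,S'\in\cG\}$. The family of policies is given by a binary $(\oplus,\otimes)$ formula with one leaf $\{\{e\}\}$ per action node: a state is the $\oplus$ of its actions, and an action is the $\otimes$ of its own leaf and its non-terminal children.

Fix a scale $\theta>0$ and put
\[
\omega:=\frac{\epsilon\theta}{2n},\qquad
\bar u_e:=\Big\lfloor\frac{\min\{u_e,\theta\}}{\omega}\Big\rfloor,\qquad
\beta:=\lceil\log_2(4n^2/\epsilon)\rceil.
\]
Every set $S$ of action nodes has $\bar u(S)\le2^\beta$. An \emph{$\alpha$-table} for $\cF$ is a list of pairs $(\ell,y)$, each consisting of an integer label $\ell\ge0$ and a gate $y$, such that for all $x\ge0$:
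\begin{itemize}
\item the value of each $y$ equals $x(S)$ for some $S\in\cF$ with $\bar u(S)\ge\ell$;
\item each $S\in\cF$ has a pair with $\ell\ge\alpha\bar u(S)$ and $y\le x(S)$.
\end{itemize}

\subsection{Tables for Small Formulas}
\begin{lemma}\label{lem:small}
A formula with $k$ leaves, all distinct, has a $(1-\epsilon/4)$-table with $O(k^2\beta/\epsilon)$ gates.
\end{lemma}
\begin{proof}
For $j=0,\dots,\beta$, round each $\bar u_e$ down to a multiple of $t_j:=\max\{1,\lfloor\epsilon2^j/(8k)\rfloor\}$, and discard labels above $2^j$. This leaves $O(k/\epsilon)$ possible labels. Starting from the table $\{(0,0)\}$, pass a table through the formula as follows. A leaf $e$ adds its rounded utility to every label and $x_e$ to every gate. A $\otimes$ node passes the table through one operand and then through the other. A $\oplus$ node passes it through both operands separately and takes the minimum for each label. Each node is visited once, so this uses $O(k^2/\epsilon)$ gates.

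Concatenate the results over $j$. A set with $\bar u(S)=0$ is represented in every round. If $2^{j-1}\le\bar u(S)\le2^j$, then round $j$ loses nothing when $t_j=1$, and otherwise loses at most $kt_j\le\epsilon\bar u(S)/4$.
\end{proof}

For integer utilities and an integer target $V$, a single pass with labels capped at $V$ computes $c_V$ exactly with $O(nV)$ gates.

\subsection{FPTAS under Disjoint Transition}
Concatenating two $\alpha$-tables gives an $\alpha$-table for $\oplus$. Adding all pairs gives one for $\otimes$, provided that the ground sets are disjoint. To \emph{trim} a table at precision $\rho$, round each label down to its $\lceil\log_2(1/\rho)\rceil+1$ leading bits and merge equal labels by minima. This leaves $O(\beta/\rho)$ pairs and turns an $\alpha$-table into a $(1-\rho)\alpha$-table.

\begin{lemma}\label{lem:large}
The family of all policies has a $(1-\epsilon/2)$-table with $O(n\beta^3/\epsilon^{3/2})$ gates.
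\end{lemma}
\begin{proof}
A \emph{part} is a subformula in which at most one subformula has been replaced by a hole. Its size is its number of remaining nodes. Substituting $\cY$ for the hole gives $\cF\oplus(\cG\otimes\cY)$. Here $\cF$ is obtained by putting $\varnothing$ in the hole. The family $\cG$ is obtained by putting $\{\varnothing\}$ in the hole and deleting the other operand of each $\oplus$ above it. Without a hole, $\cG=\varnothing$. Each of $\cF,\cG$ is either trivial or given by a formula no larger than the part.

We compute tables for both families. A part of size at most $k_0:=\lceil\beta^2/\sqrt\epsilon\rceil$ is handled by Lemma~\ref{lem:small}. In a part of size $k>k_0$, remove the lowest node whose subtree contains more than $k/2$ nodes of the part. If there is a hole, consider only nodes above the hole. This leaves an upper part $(\cF_0,\cG_0)$ and two lower parts $(\cF_1,\cG_1)$ and $(\cF_2,\varnothing)$. According to the type of the removed node, put
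\[
(\cF',\cG'):=(\cF_1\oplus\cF_2,\ \cG_1)\quad\text{or}\quad(\cF_1\otimes\cF_2,\ \cG_1\otimes\cF_2).
\]
The whole part is described by $(\cF_0\oplus(\cG_0\otimes\cF'),\ \cG_0\otimes\cG')$. We trim the tables of the small parts and the result of each operation.

If there was no hole, all three parts have size at most $k/2$. Otherwise, only a part without a hole can exceed $k/2$. The recursion therefore has depth $O(\beta)$, and a suitable $\rho=\Theta(\epsilon/\beta)$ gives accuracy $1-\epsilon/2$. Parts at the same depth are disjoint, so there are $O(n\beta/k_0)$ splits, each using $O(\beta^4/\epsilon^2)$ gates. The final parts are also disjoint and use $O(nk_0\beta/\epsilon)$ gates in total. Both contributions are $O(n\beta^3/\epsilon^{3/2})$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under disjoint transition, for every attainable $V>0$ and $\epsilon\in(0,1)$, there is a pure $(V,\epsilon)$-scheme of size $O(\min\{n^2\beta/\epsilon,\ n\beta^3/\epsilon^{3/2}\})$. Moreover, (C)C-MDP has an FPTAS using $\tilde O(\min\{n^2/\epsilon,\ n/\epsilon^{3/2}\})$ arithmetic operations.
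\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:small} on the whole formula or Lemma~\ref{lem:large}, whichever is cheaper. For the first claim, take $\theta=V$. If $u(\pi)\ge V$, then $\omega\bar u(\pi)\ge(1-\epsilon/2)V$. Hence the minimum over the pairs with $\omega\ell\ge(1-\epsilon)V$ satisfies \eqref{eq:pure}.

For the second claim, one bottom-up and one top-down pass give the least cost of a policy containing each node $e$. This also decides feasibility. Let $\theta$ be the largest $u_e$ over nodes that lie in some feasible policy. If $\theta=0$, return a cheapest policy. Otherwise $\theta\le\OPT$, and capping at $\theta$ changes no feasible policy. An optimal policy thus has a pair with $y\le P$ and $\omega\ell\ge(1-\epsilon/2)^2\OPT$. Take the largest label whose gate has value at most $P$, and backtrack.
\end{proof}

\section{Lower Bound}
The algorithm pays either about $\epsilon^{-2}$ to merge two large tables, or about $m^2/\epsilon$ to pass a table through $m$ nodes. We build a tree of size about $m$ on which every circuit must pay one of these prices. They agree at $m=\epsilon^{-1/2}$, which gives $\epsilon^{-3/2}$ per node.

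Let $\epsilon$ be sufficiently small, and put
\[
\lambda:=\lceil\log_2(1/\epsilon)\rceil,\quad D:=32\lambda^2,\quad K:=3D,\quad R:=4\lambda,\quad W:=2KR.
\]
Fix integers $b\ge2$ and $L\ge1$ such that $m:=b^L$ satisfies
\begin{equation}\label{eq:m}
40W\le m\le\epsilon^{-1/2}.
\end{equation}
Put $\delta:=2\epsilon m\lambda$. Then $W=O(\lambda^3)$, $L+1\le\lambda$ and $2\delta\le1$. Implicit constants are absolute unless stated otherwise.

\subsection{The Instance}
The \emph{core} is a complete $b$-ary tree of \emph{modules}, with depth $L$ and $m$ leaves. Let $m_z$ be the number of leaves in the subtree of module $z$. The module consists of a \emph{switch} state and $\lambda$ \emph{digit} states.
\begin{itemize}
\item The switch has two actions of utility zero. Action \texttt{stop} leads to no further state of the core. Action \texttt{go} has as successors the digit states of $z$ and the switches of the children of $z$.
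\item The $i$-th digit state, for $1\le i\le\lambda$, has two actions, with $u_e=0$ and $u_e=m_z2^{-i}$. They lead to no further state of the core.
\end{itemize}
Let $\cT_z$ be the set of states of $z$ and its descendants. The \emph{capacity} $\kappa(I)$ of a set $I$ of states is the sum of the positive utilities at its digit states. The whole core has capacity $G\le m(L+1)\le m\lambda$.

The MDP contains $N$ disjoint copies of the core. Its first step pays utility $G$, and deterministic choices select one copy. Auxiliary states with a single action of utility zero pad all branches to a common horizon. They may also split a \texttt{go} transition into several steps. The layouts are specified in the proof of Theorem~\ref{thm:lower}.

Whenever an action has several successors, their probabilities are proportional to the capacities of their subtrees. A digit state with positive utility $u_e$ then has $p(s)=u_e/G$. So the prescribed values $u_e$ are realized with $U(s,a)\in\{0,G\}$, and $U_{\max}=G$.

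From now on, a \emph{policy} is the set of core actions used in the selected copy, and its utility excludes the initial $G$. A module is \emph{live} if it and all its ancestors choose \texttt{go}.

Draw a random policy of one copy by making all choices independently. Each switch stops with probability $1/(8\lambda)$, and each digit action is uniform. The digits of $z$ sum to a uniform multiple of $m_z2^{-\lambda}$ in $[0,m_z)$. This sum lies in a given closed interval of length $t$ with probability at most
\begin{equation}\label{eq:digit}
t/m_z+\epsilon.
\end{equation}

The expected number of leaves that are not live is at most $m/8$. So with probability at least $1/2$, at least $3m/4$ leaves are live. At most $1/\epsilon$ intervals of length $\delta$ cover $[0,G]$. We can therefore fix $v\in[0,G]$ such that the event
\[
\Omega:=\{\text{at least $3m/4$ leaves are live, and } v\le u(\pi)\le v+\delta\}
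\]
has $\Pr(\Omega)\ge\epsilon/2$. The target is $V:=G+v$. It satisfies $V\ge U_{\max}$ and $\epsilon V\le\delta$.

\subsection{Gates and Regions}
Fix a circuit that satisfies the left inequality of \eqref{eq:pure}. Replace all its constants by zero. The output becomes $\lim_{t\to\infty}F(tx)/t\le F(x)$, so the left inequality is preserved, and so is the right one wherever it held. Also set the variables outside the copies of the core to zero.

We use the standard description of a circuit by vectors and derivations \cite{js}. Each gate $g$ has a set $Q_g$ of non-negative integer vectors. A variable has its unit vector, a constant has the zero vector, a minimum takes the union, and a sum takes all pairwise sums. The gate computes $\min_{a\in Q_g}a\cdot x$. A vector is \emph{produced} if it belongs to the set of the output gate. We identify sets of actions with their indicator vectors.

\begin{lemma}\label{lem:prod}
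The support of every produced vector contains a policy of utility at least $v-\delta$. For every policy $\pi$ with $u(\pi)\ge v$, there is a cost vector $x^\pi$, independent of the circuit, such that $F(x^\pi)\le c_V(x^\pi)$ implies that $\pi$ is produced.
\end{lemma}
\begin{proof}
Given a produced vector, put cost $0$ on its support and $1$ on all other core actions. Then $F(x)=0$, so $c_{(1-\epsilon)V}(x)=0$. This proves the first claim, since $(1-\epsilon)V-G\ge v-\delta$.

Let $x^\pi$ be $1$ on $\pi$ and $n+1$ on all other core actions. If $F(x^\pi)\le c_V(x^\pi)\le|\pi|$, some produced vector has support inside $\pi$ and coordinate sum at most $|\pi|$. Its support contains a policy, and no policy properly contains another. So the vector equals $\pi$.
\end{proof}

A \emph{derivation} of a produced policy $\pi$ is a tree obtained by unfolding the circuit from the output, keeping one operand of each minimum and both operands of each sum, such that the vectors at the leaves add up to $\pi$. Each node \emph{carries} the sum of the leaves below it, which is a subset of $\pi$.

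Say that a digit action or a \texttt{go} action \emph{owns} the state at which it is taken, and that the \texttt{stop} action of $z$ owns all of $\cT_z$. In any policy, each state of the selected copy has exactly one owner. Write $\pi[I]$ for the actions of $\pi$ that are taken at states in $I$.

\begin{lemma}\label{lem:region}
Suppose that a gate carries $a$ in a derivation of $\pi$ and $a'$ in a derivation of $\pi'$, where $\varnothing\ne a\subsetneq\pi$ and $\varnothing\ne a'\subsetneq\pi'$. Then $\pi$ and $\pi'$ lie in the same copy, and $a$ and $a'$ own the same set $I$ of states. Moreover, $a=\pi[I]$.
\end{lemma}
\begin{proof}
Exchanging the two subderivations shows that $\pi-a+a'$ and $\pi'-a'+a$ are produced. Give each action a weight equal to the number of states it owns. These weights are positive, and all policies have the same total weight $w$. The two new vectors have combined weight $2w$, and each contains a policy by Lemma~\ref{lem:prod}. Hence both are policies.

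The policy $\pi-a+a'$ contains actions from both $\pi$ and $\pi'$, so the copies agree. Each state has exactly one owner in $\pi$ and in $\pi-a+a'$, so $a$ and $a'$ own the same states. Finally, $a=\pi[I]$ because every action owns the state at which it is taken.
\end{proof}

Fix a copy. Let $\Gamma$ be the set of gates that carry a nonempty proper subset of a policy of this copy in some derivation of that policy. By Lemma~\ref{lem:region}, different copies have disjoint sets $\Gamma$, and each $g\in\Gamma$ has a \emph{region} $I_g$ that does not depend on the policy.

For any gate, put $\tau_g:=\min_{a\in Q_g}u\cdot a$. The \emph{slack} of a derivation node with gate $g$ carrying $a$ is $u(a)-\tau_g\ge0$. At a sum, it is the sum of the slacks of the operands. At a minimum, it is at least the slack of the chosen operand. By Lemma~\ref{lem:prod}, the output has $\tau\ge v-\delta$. Therefore
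\begin{equation}\label{eq:slack}
\text{in a derivation of $\pi\in\Omega$, every slack is at most $2\delta$.}
\end{equation}
For $g\in\Gamma$, define the random variable $Y_g:=u(\pi[I_g])-\tau_g$. It is defined for every policy of the copy, and it equals the slack whenever $g$ carries a nonempty proper subset of that policy.

A set $I$ of states \emph{cuts} a module $z$ if $\cT_z$ meets both $I$ and its complement $\bar I$ in the copy. Once the switches are fixed, let $\nu(I)$ be the number of live leaves whose switch lies in $I$. Conditional on the switches, the variables $u(\pi[I])$ for disjoint sets $I$ are independent.

\begin{lemma}\label{lem:spread}
Fix the switches. Let $I$ be a proper subset of the states that cuts at most $D$ modules and has $\nu(I)\ge2D$. Then $u(\pi[I])$ lies in a given closed interval of length $t$ with probability at most $2bDt/\nu(I)+\epsilon$.
\end{lemma}
\begin{proof}
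At least $\nu(I)/2$ of the leaves counted by $\nu(I)$ are not cut. Each lies in the subtree of a maximal module $z$ with $\cT_z\subseteq I$. The parent of such a module is cut, so there are at most $bD$ of them. One of them therefore has at least $\nu(I)/(2bD)$ live leaves in its subtree. It is live and has $m_z\ge\nu(I)/(2bD)$. Fix all digits except those of this module, and apply \eqref{eq:digit}.
\end{proof}

\subsection{Lower Bound for a Single Copy}
\begin{lemma}\label{lem:copy}
There is an absolute constant $c>0$ such that, if
\[
|\Gamma|\le\frac{c\,m^2}{b^3\epsilon\lambda^{16}},
\]
then $\Pr(\pi\text{ is produced}\mid\Omega)\le1/4$.
\end{lemma}
\begin{proof}
Write $Z:=|\Gamma|$. We take $c\le1$, so $Z\le\epsilon^{-2}$ by \eqref{eq:m}. Fix one derivation for each produced policy in $\Omega$. We divide these policies into four cases and bound the probability of each. None of the probabilities below is conditioned on $\Omega$.

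Call $g\in\Gamma$ \emph{tame} if $I_g$ cuts at most $D$ modules. Given the switches, call a tame gate \emph{central} if $\nu(I_g)\ge m/16$ and $\nu(\bar I_g)\ge m/16$. For a central gate, Lemma~\ref{lem:spread} shows that each of $u(\pi[I_g])$ and $u(\pi[\bar I_g])$ lies in a given interval of length $t$ with probability at most
\begin{equation}\label{eq:central}
32bDt/m+\epsilon.
\end{equation}
For $t\le2\delta$, this is $O(b\epsilon\lambda^3)$.

\medskip\noindent\emph{Case 1: a gate that is not tame carries a nonempty proper subset of $\pi$.}
If a module chooses \texttt{stop}, a single action of $\pi$ owns all of its subtree, so the region of this gate cannot cut it. Thus every module cut by the region chooses \texttt{go}. A union bound over gates gives probability at most
\begin{equation}\label{eq:c1}
Z\big(1-\tfrac1{8\lambda}\big)^D\le Ze^{-4\lambda}\le\epsilon^2.
\end{equation}

\medskip\noindent\emph{Blocks.}
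Assume from now on that Case 1 does not occur. For a derivation node, let $\nu$ be the number of \texttt{go} actions of leaf modules that it carries. This agrees with $\nu(I_g)$ when the node carries a nonempty proper subset of $\pi$. Descend from the output, following at each sum an operand with the larger $\nu$. Call the other operand a \emph{side operand}.

Read this path upwards. The value of $\nu$ starts at most $1$, ends at least $3m/4$, and at most doubles in each step. Keep only the nodes with $m/16\le\nu\le m/2$. Their gates are central. The first has $\nu<m/8$ and the last has $\nu>m/4$.

Divide this segment into \emph{blocks}. A block ends at the first node where $\nu$ has grown by at least $W$ since its start, and the next block starts at that node. Discard an incomplete last block. The \emph{gain} of a block is its increase in $\nu$, and its \emph{loss} is its increase in slack. The gains sum to at least $m/8-W\ge m/10$. By \eqref{eq:slack}, the losses sum to at most $2\delta$.

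Put $\eta:=40\delta/m=80\epsilon\lambda$, and call a block \emph{cheap} if its loss is at most $\eta$ times its gain. The other blocks have total gain at most $2\delta/\eta=m/20$. Hence
\begin{equation}\label{eq:cheap}
\text{the cheap blocks have total gain at least } m/20.
\end{equation}

\medskip\noindent\emph{Case 2: some cheap block has a side operand with $\nu>K$.}
Let $k$ be the largest $\nu$ of a side operand in this block. Let $g=g'+g''$ be the corresponding sum, with side operand $g''$. The gain of the block is less than $W+k\le3Rk$, and the slack of $g''$ is at most the loss of the block. Therefore
\[
Y_{g'}\in[0,2\delta],\qquad Y_{g''}\in[0,3R\eta k],\qquad u(\pi)\in[v,v+\delta].
\]
Here $g$ and $g'$ are central, $g''$ is tame with $\nu(I_{g''})=k>K$, and the sets $I_{g'}$, $I_{g''}$, $\bar I_g$ partition the states.

Fix the switches and any triple of gates with these last properties. The first condition has probability $O(b\epsilon\lambda^3)$ by \eqref{eq:central}. The second is independent of the first and has probability at most $6bDR\eta+\epsilon=O(b\epsilon\lambda^4)$ by Lemma~\ref{lem:spread}. Given the digits in $I_g$, the third confines $u(\pi[\bar I_g])$ to an interval of length $\delta$, which has probability $O(b\epsilon\lambda^3)$. There are at most $2Z$ triples. So Case 2 has probability
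\begin{equation}\label{eq:c2}
O(Zb^3\epsilon^3\lambda^{10}).
\end{equation}

\medskip\noindent\emph{Good blocks.}
Assume now that Case 2 does not occur either. Each cheap block has gain less than $W+K\le2W$, so its loss is at most $\sigma:=2W\eta$. By \eqref{eq:cheap}, there are at least $m/(40W)$ cheap blocks.

Put $\Lambda:=80W\lambda$. Different blocks add disjoint sets of states to the region, and the total capacity is at most $m\lambda$. So at most $m/(80W)$ blocks add capacity greater than $\Lambda$. Call the remaining cheap blocks \emph{good}. There are at least $m/(80W)$ of them.

For a central gate $g$, let $\cN(g)$ be the set of central gates $g'$ such that
\[
I_g\subseteq I_{g'},\quad \nu(I_{g'}\setminus I_g)<2W,\quad \kappa(I_{g'}\setminus I_g)\le\Lambda,\quad|\tau_{g'}-\tau_g|\le\Lambda.
\]
This set depends on the switches but not on the digits. If a good block starts at $g$, then every gate $g'$ on its path belongs to $\cN(g)$. For the last condition, note that $\tau_{g'}-\tau_g$ is the added utility minus the added slack, so it lies in $[-2\delta,\Lambda]$.

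\medskip\noindent\emph{Case 3: some good block starts at a gate $g$ with $|\cN(g)|\le1/(4\sigma)$.}
Put $g_0:=g$, and let $g_j$ be the gate at the first node after $g_{j-1}$ where $\nu$ has grown by at least $K$. Each such increase is less than $2K$. Since $W=2KR$, the gates $g_1,\dots,g_R$ all occur within the block.

The regions of these gates are nested. Each difference $J_j:=I_{g_j}\setminus I_{g_{j-1}}$ contains the switches of at least $K>2D$ live leaves. One of these leaves is cut by neither region, so all its digit states lie in $J_j$. The bound on the loss gives
\[
u(\pi[J_j])-(\tau_{g_j}-\tau_{g_{j-1}})\in[0,\sigma]\qquad(j=1,\dots,R).
\]

Fix the switches and any sequence of gates with nested regions such that each difference contains a whole live leaf. The displayed conditions are independent, because the sets $J_j$ are disjoint. By \eqref{eq:digit} with $m_z=1$, each has probability at most $\sigma+\epsilon\le2\sigma$. There are at most $Z(4\sigma)^{-R}$ relevant sequences. So Case 3 has probability at most
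\begin{equation}\label{eq:c3}
Z2^{-R}\le\epsilon^2.
\end{equation}

\medskip\noindent\emph{Case 4: every good block starts at a gate $g$ with $|\cN(g)|>1/(4\sigma)$.}
The starting values of $\nu$ in different blocks differ by at least $W$. So a gate belongs to $\cN(g)$ for at most two starting gates $g$, and the union of these sets has at least $m/(640W\sigma)$ elements. Each element $g'$ is central, and for the corresponding starting gate $g$,
\[
|Y_{g'}|\le Y_g+u(\pi[I_{g'}\setminus I_g])+|\tau_{g'}-\tau_g|\le2\delta+2\Lambda\le3\Lambda.
\]
This holds whether or not $g'$ occurs in the derivation.

Fix the switches and a central gate $g'$. Apply \eqref{eq:central} first to $I_{g'}$ and then to $\bar I_{g'}$. Since $\epsilon\le1/m$, we obtain
\[
\Pr\big(|Y_{g'}|\le3\Lambda\text{ and }u(\pi)\in[v,v+\delta]\big)=O(b\lambda^6/m)\cdot O(b\epsilon\lambda^3).
\]
The expected number of central gates for which this event occurs is thus $O(Zb^2\epsilon\lambda^9/m)$. We have $W\sigma=O(\epsilon\lambda^7)$. By Markov's inequality, Case 4 has probability
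\begin{equation}\label{eq:c4}
O(Zb^2\epsilon^2\lambda^{16}/m^2).
\end{equation}

\medskip
Add \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:c3} and \eqref{eq:c4}. By the hypothesis on $Z$ and $m^2\le1/\epsilon$,
\[
\Pr(\pi\in\Omega\text{ and $\pi$ is produced})\le2\epsilon^2+O(c\epsilon).
\]
For sufficiently small $c$ and $\epsilon$, this is at most $\epsilon/8\le\Pr(\Omega)/4$.
\end{proof}

\subsection{Lower Bound under Disjoint Transition}
\begin{theorem}\label{thm:lower}
Let $\lambda=\lceil\log_2(1/\epsilon)\rceil$. In each setting below, there is a C-MDP under disjoint transition with at most $n$ nodes, and an attainable target $V\ge U_{\max}$, for which every pure $(V,\epsilon)$-scheme, even a randomized one, has the stated size.
\begin{enumerate}
\item[(i)] For sufficiently small $\epsilon$ and all $n\ge\lambda^6$, the size is
\[
\Omega\big(\min\{n^2/\epsilon,\ n/\epsilon^{3/2}\}/\lambda^{20}\big).
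\]
The instance has at most two actions per state, at most two successors per action, and horizon $O(\log(n/\epsilon))$.
\item[(ii)] For each fixed horizon $h\ge7$, sufficiently small $\epsilon$ and all $n\ge1/\epsilon$, the size is
\[
\Omega\big(n\,\epsilon^{-\frac32+\frac{3}{2(h-3)}}/\lambda^{17}\big).
\]
Here branching is unrestricted, and the constants depend on $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose one of the $N$ copies uniformly, and draw a policy of that copy conditional on $\Omega$. By Lemma~\ref{lem:prod}, a randomized scheme produces this policy with probability at least $1/2$. Hence some circuit in its support does too. This circuit has conditional success probability greater than $1/4$ in at least $N/3$ copies. Their sets $\Gamma$ are disjoint, so by Lemma~\ref{lem:copy} its size is
\begin{equation}\label{eq:total}
\Omega\big(Nm^2/(b^3\epsilon\lambda^{16})\big).
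\end{equation}

(i) Take $b=2$ and let $N$ be a power of two. Select the copy by a complete binary tree of deterministic choices. Each \texttt{go} action leads to the root of a balanced binary tree over the module's digit states. In a module that is not a leaf, it also leads to an auxiliary state whose successors are the two child switches. A copy then has depth $O(\lambda)$ and $O(m\lambda)$ nodes before padding. After padding, the MDP has at most $C_0Nm\lambda^2$ nodes for an absolute constant $C_0$, and its horizon is $O(\log N+\lambda)$.

Let $m$ be the largest power of two that is at most $\min\{n/(C_0\lambda^2),\ \epsilon^{-1/2}\}$. Since $n\ge\lambda^6$ and $W=O(\lambda^3)$, condition \eqref{eq:m} holds for small $\epsilon$. Let $N$ be the largest power of two with $C_0Nm\lambda^2\le n$. Then $Nm=\Omega(n/\lambda^2)$ and $m=\Omega(\min\{n,\epsilon^{-1/2}\}/\lambda^2)$. Substituting in \eqref{eq:total} gives the claim.

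(ii) Take $L=h-3$ and $b=\lfloor\epsilon^{-1/(2L)}\rfloor$. Then $m=\Theta(\epsilon^{-1/2})$, and \eqref{eq:m} holds for small $\epsilon$. The initial state has $N$ actions, each of which pays $G$ and enters one copy. We do not split the \texttt{go} transitions. A module at depth $j$ has its switch at time $j+1$ and its digit states at time $j+2$, so horizon $L+3=h$ suffices. A padded copy has $O(m\lambda)$ nodes. Since $n\ge1/\epsilon$, we can take $N=\Theta(n/(m\lambda))$, and \eqref{eq:total} gives the claim.
\end{proof}

\section{Conclusion}
For constrained MDPs on large And-Or trees, the approach of discretizing utility and minimizing cost can be brought down to about $\epsilon^{-3/2}$ operations per node, and in the worst case no pure dynamic program improves on this by more than polylogarithmic factors. The lower bound does not cover algorithms that branch on the costs or subtract them, such as those in \cite{clmz,avw}. It also does not cover circuits that rescale intermediate values freely, as studied in \cite{hs}. Whether such rescaling helps, and what the exact exponent for pure schemes is at each fixed horizon, are questions that we leave open.

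\end{document}
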